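# Sequential Bayesian Multiple Comparisons with a Simulated Control: Decomposition with a Vanishing Optimality Gap

Claude

*Autonomous unpublished manuscript*

We study how to spend costly simulation effort in deciding which of $k$ systems outperform a control. For a control with known mean, Xie and Frazier showed that the Bayes-optimal policy separates into $k$ optimal stopping problems. We extend this theorem to a control that must itself be simulated, which makes all $k$ comparisons dependent. Our policy solves one additional stopping problem, for the control. For arbitrary sampling distributions we give an explicit bound on its optimality gap, and this bound is zero when the control is known. When the alternatives are replicates of finitely many types, the total gap, not divided by $k$, tends to zero. It is $O(k^{-1/6}\log^{3/2}k)$ for Bernoulli sampling and has exact order $k^{-1/10}$ for normal sampling.

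*Key words:* multiple comparisons with a control; optimal stopping; dynamic programming; Bayesian statistics; adaptivity gap.

## 1. Introduction

In multiple comparisons with a control (MCC), an analyst samples several alternative systems to learn which of them beat a reference system. We study the case in which the performance of the reference is also uncertain. This is common in applications.

- An ambulance service compares new deployment plans with its current plan under next year's forecast demand.
- A manufacturer compares candidate line layouts with the installed one for a product it has not yet made.
- An online service tests many variants of a page against a default whose conversion rate is unknown.

Xie and Frazier (2013, Theorem 1) solved the Bayesian problem with sampling costs and a known control. Its value is a sum of single-alternative values, and it is optimal to sample each alternative until it leaves its own continuation set. An unknown control breaks this argument. The worth of a control sample depends on the data from every alternative, so the dynamic program (DP) has a state whose dimension grows with $k$.

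A natural response is to sample the control first, stopping on the basis of its own data, and then to treat the alternatives separately. We bound the gap $G$ between the best such policy and the Bayes-optimal policy, which may interleave all samples freely. Let $J_0$ be our policy's loss relative to being told the control's mean, and let $c_0$ be the cost of a control sample.

| Setting | Total gap $G$ |
|---|---|
| Any independent priors and sampling distributions | at most $\sqrt{2J_0\,[1+\log(1+J_0/c_0)]}$ |
| Bernoulli, replicated types | $O(k^{-1/6}\log^{3/2}k)$ |
| Normal, heterogeneous alternatives | $O(k^{1/8}\log^{5/2}k)$ |
| Normal, replicated types | $\Theta(k^{-1/10})$ |

The case $J_0=0$ of the first line is the theorem of Xie and Frazier. In the last line the optimal value has order $k$, and not knowing the control costs order $\sqrt k$. The decomposition captures both to within $o(1)$.

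Allocation to an unknown control has a long frequentist history, including the single-stage square-root rule (Dunnett 1955, Bechhofer 1969). Russac et al. (2021) give a sequential procedure whose sample size is optimal to first order as the error probability tends to zero with $k$ fixed. Among Bayesian studies, Chen et al. (2015) and Hu and Frazier (2016) add budget constraints but keep the thresholds known. Chick et al. (2022) develop heuristics for selecting the best of several correlated alternatives. Vu et al. (2026) show that shared information can destroy index optimality in a staged Pandora's box problem, and they bound the resulting regret. We know of no earlier tractable policy whose additive gap to the Bayes optimum vanishes for MCC with an unknown control.

The quantity $G$ is an adaptivity gap in the spirit of Dean et al. (2008). Our proofs draw on martingale duality (Rogers 2002, Haugh and Kogan 2004, Brown et al. 2010), on the entropy bound for adaptive selection of Russo and Zou (2016), and on the peeling argument of cube-root asymptotics (Kim and Pollard 1990).

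Section 2 states the model, and Section 3 gives the policy and the general bound. Sections 4 and 5 treat Bernoulli and normal samples. Proofs are in the e-companion.

## 2. Problem Formulation

System $0$ is the control and systems $1,\dots,k$ are the alternatives. Their unknown parameters have independent priors. Given the parameters, all samples are independent, and those from system $x$ are identically distributed with mean $\theta_x$. A sample from $x$ costs $c_x>0$. For known margins $d_x$, we wish to identify
$$\mathbb B=\{x\ge1:\theta_x\ge\theta_0+d_x\}.$$

We regard each system as carrying an infinite stream of samples. Let $S_{xt}$ be the posterior of alternative $x$ after its first $t$ samples. Let $z_n$ be the posterior of the control after its first $n$ samples, which generate the sigma-algebra $\mathcal G_n$. With $h(u)=\max\{u,1-u\}$, the probability of classifying $x$ correctly under posteriors $s$ and $z$ is
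$$g_x(s,z)=h\big(\mathbb P\{\theta_x\ge\theta_0+d_x\mid s,z\}\big).$$

A policy $\pi$ repeatedly chooses a system to sample, or stops, using all past data and possibly independent randomization. It takes $\tau_x$ samples from system $x$, and we abbreviate $\tau=\tau_0$. We may assume that each $\tau_x$ has finite mean. The problem is
$$V=\sup_\pi V^\pi,\qquad V^\pi=\mathbb E\Big[\sum_{x=1}^k g_x(S_{x\tau_x},z_\tau)-\sum_{x=0}^k c_x\tau_x\Big].$$
If $z_0$ is a point mass, this is the infinite-horizon problem of Xie and Frazier.

## 3. The Control-First Solution

### 3.1. The Policy

Freeze the control's posterior at $z$, and let $U_x(s,z)$ be the optimal net reward from alternative $x$ alone. Writing $s'$ for the posterior one sample after $s$, we have
$$U_x=\max\{g_x,Q_x\},\qquad Q_x(s,z)=-c_x+\mathbb E\,U_x(s',z).$$
We write $\theta$ in place of $z$ when $\theta_0$ is known to equal $\theta$. The loss from not knowing the control is
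$$R_x(s,z)=\int U_x(s,\theta)\,z(d\theta)-U_x(s,z)\in[0,1/2].$$
It is nonnegative because each fixed rule for stopping and classifying has a reward that is affine in $z$.

Put $R_x(z)=R_x(S_{x0},z)$ and $R(z)=\sum_{x\ge1}R_x(z)$. If $\theta_0$ were revealed for free, the optimal value would be $\bar V=\sum_{x\ge1}\mathbb E\,U_x(S_{x0},\theta_0)$.

The stopping problem for the control is
$$J(z)=\inf_\sigma\mathbb E[R(z_\sigma)+c_0\sigma\mid z_0=z],$$
where $\sigma$ ranges over stopping times of $(\mathcal G_n)$. It satisfies $J=\min\{R,\,c_0+\mathcal PJ\}$, where $\mathcal P$ is the transition operator of $(z_n)$. Let $J_0=J(z_0)$.

Call a policy *control-first* if it never samples the control after sampling an alternative.

**Proposition 1.** *The best control-first value is $V^{\rm CF}=\bar V-J_0$. It is attained as follows.*

1. *Sample the control until $J(z_n)=R(z_n)$, and let $z$ be the resulting posterior.*
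2. *Sample any alternative whose current posterior $s$ has $U_x(s,z)>g_x(s,z)$. Stop when there is none.*

### 3.2. Comparison with the Bayes-Optimal Policy

Let $G=V-V^{\rm CF}$. To bound it, we charge an arbitrary policy for its mistakes. Define
$$a_x(s,z)=\int[U_x-Q_x](s,\theta)\,z(d\theta)\ge0,\qquad 
\ell_x(z)=\sum_{t<\tau_x}a_x(S_{xt},z)+R_x(S_{x\tau_x},z),$$
and let $\ell=\sum_{x\ge1}\ell_x$.

**Proposition 2.** *Every policy satisfies*
$$\bar V-V^\pi\ge\mathbb E[\ell(z_\tau)+c_0\tau].\tag{1}$$
*If $R_x(s,z_n)\le\bar r$ for all $x$ and all reachable $s$, then for every $\mathcal G_\infty$-measurable $\lambda>0$,*
$$\mathbb E\big[e^{-\lambda\ell(z_n)}\mid\mathcal G_\infty\big]\le\exp\Big(-\frac{\lambda R(z_n)}{1+\lambda\bar r}\Big).\tag{2}$$

For each fixed $n$, therefore, no policy is likely to bring $\ell(z_n)$ far below $R(z_n)$. It can gain only through its choice of $n$, and that choice has little entropy. Let
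$$H(m)=(1+m)\log(1+m)-m\log m\le1+\log(1+m),\qquad H(0)=0.$$

**Theorem 1.** *For all independent priors, sampling distributions and positive costs,*
$$0\le G\le\sqrt{2J_0\,H(J_0/c_0)}.$$

With a known control, $R=J=0$. The theorem then says that $V=\sum_xU_x(S_{x0},z_0)$ and that step 2 alone is Bayes-optimal, which is Theorem 1 of Xie and Frazier.

The square root cannot be improved in general. Let $\theta_0$ be uniform on $\{-1,1\}$ and each other $\theta_x$ uniform on $\{0,2\}$. Take noiseless samples, $d_x=0$, $c_x=1/k$ and $c_0=k/4$. Then $V^{\rm CF}=3k/4$ and $J_0\le k/4$, so the bound is at most $\sqrt{k\log2}$. Now sample every alternative once, and sample the control only if the number $B$ of zeros exceeds $k/2$. This earns $3k/4-1+\mathbb E(k/4-B/2)^+$, so $G$ has order $\sqrt k$.

For the two standard sampling models, all the stopping problems have finite horizons.

**Proposition 3.** *Suppose that sampling is Bernoulli with beta priors, or normal with known variances and normal priors. Let $N=\max_{x\ge1}\lceil1/(4c_x^2)\rceil$. Allowing at most $N$ samples from each alternative changes neither $V$ nor the $U_x$. Step 1 of the policy takes at most $\lceil k^2/(4c_0^2)\rceil$ samples.*

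In these models the policy is found by backward induction on states of dimension at most four. For Bernoulli sampling, the total number of states is polynomial in $k$ and the inverse costs.

## 4. Specialization to Bernoulli Sampling

The *type* of an alternative consists of its prior, sampling model, cost and margin. A sequence of problems with $k\to\infty$ is *replicated* if the control and a finite list of types are fixed, and each type has at least $\rho k$ members for a fixed $\rho>0$. Alternatives of the same type still have independent unknown means. The simplest case is a single type.

**Theorem 2.** *Consider a replicated sequence with Bernoulli samples and beta priors whose parameters are at least $1$. Then*
$$J_0=O(k^{1/3}\log k),\qquad G=O(k^{-1/6}\log^{3/2}k).$$

## 5. Specialization to Normal Sampling

Now let the priors be normal, and let the samples be normal with known variances. The control is fixed and has positive prior variance.

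Call a type *worth sampling* if $U_x(S_{x0},\theta)>g_x(S_{x0},\theta)$ for some $\theta$. This holds whenever its cost is small enough.

**Theorem 3.**

*(a) Suppose that the alternatives' costs, prior variances and sampling variances lie in a fixed compact subset of $(0,\infty)$. Uniformly over these parameters and over all prior means and margins of the alternatives,*
$$J_0=O(\sqrt k),\qquad G=O(k^{1/8}\log^{5/2}k).$$

*(b) For every replicated sequence in which some type is worth sampling,*
$$J_0=\Theta(\sqrt k),\qquad G=\Theta(k^{-1/10}).$$

The exponent has an informal explanation. Moving the control's sample size a distance $M$ from its optimum costs about $M^2/\sqrt k$. It shifts the control's posterior mean by about $\delta=\sqrt{M/k}$, which changes the best decision for about $k\delta$ alternatives, each worth about $\delta$. A policy that has seen the alternatives can exploit the fluctuation $\delta\sqrt{k\delta}$ in this total. Cost and benefit balance at $M=k^{1/5}$, where both equal $k^{-1/10}$.

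## 6. Conclusions

The decomposition of the Bayesian MCC problem extends to a simulated control at the price of one more stopping problem and an explicitly bounded error. For replicated Bernoulli and normal alternatives the total error vanishes, and in the normal case its order is exact.

The constants in Theorems 2 and 3 depend on the model parameters, and we have not evaluated them numerically. We do not know whether the rates in Theorems 2 and 3(a) are sharp.

---

# E-Companion: Mathematical Proofs

We use two consequences of independence throughout. Conditioning on the control's parameter and stream does not change the law of the alternatives' streams. Conditioning on the alternatives' streams and the randomization does not change the law of the control's stream, and it makes $\tau$ a stopping time of $(\mathcal G_n)$.

## EC.1. Proof of Proposition 1

Once the control is frozen at $z$, the sum of the current values $U_x(\cdot,z)$, less the costs paid, is a supermartingale under any policy. Under step 2 it is a martingale. Since the $U_x$ are bounded and the costs are positive, step 2 has finite expected length, and it ends with $U_x=g_x$ for all $x$. The best continuation value is therefore $\sum_xU_x(S_{x0},z)$.

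It follows that stopping the control at $\sigma$ yields $\bar V-\mathbb E[R(z_\sigma)+c_0\sigma]$. The same martingale argument, applied to $J(z_n)+c_0n$, shows that step 1 minimizes this expectation. ∎

## EC.2. Proof of Proposition 2

Condition on the control's parameter and stream. Optional sampling gives
$$\mathbb E\,U_x(S_{x0},\theta_0)=\mathbb E\Big[U_x(S_{x\tau_x},\theta_0)-c_x\tau_x+\sum_{t<\tau_x}[U_x-Q_x](S_{xt},\theta_0)\Big].$$
Given the policy's final history, $\theta_0$ has posterior $z_\tau$. Integrating over this posterior, summing over $x$ and using $g_x\le U_x$ proves (1).

The definitions also give
$$a_x(s,z)+\mathbb E\,R_x(s',z)-R_x(s,z)=U_x(s,z)-Q_x(s,z)\ge0.\tag{EC.1}$$

Now condition on $\mathcal G_\infty$ and put $z=z_n$. Suppose that functions $\psi_x$ satisfy
$$\psi_x(s)\ge e^{-\lambda R_x(s,z)},\qquad \psi_x(s)\ge e^{-\lambda a_x(s,z)}\,\mathbb E\,\psi_x(s'),$$
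the second wherever the policy may sample. Assign to an alternative with $t$ samples the factor $\exp(-\lambda\sum_{i<t}a_x(S_{xi},z))\,\psi_x(S_{xt})$. Each sample changes at most one factor, so the product of the factors is a nonnegative supermartingale. Hence
$$\mathbb E[e^{-\lambda\ell(z)}\mid\mathcal G_\infty]\le\prod_x\psi_x(S_{x0}).\tag{EC.2}$$

Take $\psi_x=1-\gamma R_x(\cdot,z)$ with $\gamma=\lambda/(1+\lambda\bar r)$. On $[0,\bar r]$ the derivative of $r\mapsto\log(1-\gamma r)$ lies in $[-\lambda,0]$. This gives the first condition on $\psi_x$, and with (EC.1) it gives the second. Finally, $\prod_x(1-\gamma R_x(z))\le e^{-\gamma R(z)}$. ∎

## EC.3. Proof of Theorem 1

It suffices to consider policies with $\Pi:=\bar V-V^\pi\le J_0$. By (1), $\Pi\ge0$, which settles the case $J_0=0$.

Otherwise let $m=J_0/c_0$, so that $\mathbb E\tau\le m$ by (1). Let $q_n=m^n/(1+m)^{n+1}$. Then $\sum_nq_n=1$ and $\mathbb E\log(1/q_\tau)\le H(m)=:H$. By (2) with $\bar r=1/2$,
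$$\mathbb E\sum_{n\ge0}q_n\exp\Big(\frac{\lambda R(z_n)}{1+\lambda/2}-\lambda\ell(z_n)\Big)\le1.$$
Keep only the term $n=\tau$ and apply Jensen's inequality. This gives
$$\mathbb E R(z_\tau)\le(1+\lambda/2)\big(\mathbb E\ell(z_\tau)+H/\lambda\big).$$
Since $\tau$ is a randomized stopping time for the control,
$$J_0\le\mathbb E[R(z_\tau)+c_0\tau]\le(1+\lambda/2)(\Pi+H/\lambda).$$
Minimizing over $\lambda$ gives $\sqrt{J_0}\le\sqrt\Pi+\sqrt{H/2}$. Thus $J_0-\Pi\le2\sqrt{J_0}\sqrt{H/2}$. ∎

## EC.4. Proof of Proposition 3

After $t\ge1$ samples, the conditional expected total variation (TV) distance between the current and next posteriors is at most $1/(2\sqrt t)$. For Bernoulli samples it equals the posterior mean absolute deviation. For normal samples, Pinsker's inequality bounds it by $\frac12\sqrt{\log(1+1/t)}$.

The function $g_x(\cdot,z)$ is $1$-Lipschitz in TV, uniformly in $z$. Hence replacing $\tau_x$ by $\tau_x\wedge N$ in $V^\pi$ loses at most $c_x\mathbb E(\tau_x-N)^+$ in terminal reward, and saves that amount in cost. A randomized policy attains the truncated value by replacing samples after the $N$th with draws from their predictive distribution. The same argument applies to $U_x$.

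Each $U_x(s,\cdot)$ is also $1$-Lipschitz in TV, so $R(z_n)-\mathcal PR(z_n)\le k/(2\sqrt n)$. From $n=\lceil k^2/(4c_0^2)\rceil$ onward, $R(z_n)+c_0n$ is therefore a submartingale, and $J=R$. ∎

From now on, $\tau_x\le N$ for $x\ge1$, $k$ is large, and $\Lambda=\log k$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences and depend on neither $k$ nor the policy. A quantity is *negligible* if it is $O(k^{-j})$ for every $j$.

## EC.5. Proof of Theorem 2

**The bound on $J_0$.** Each type has finitely many deterministic rules for stopping and classifying. The reward of a rule when $\theta_0=\theta$ is Lipschitz in $\theta$, and is real analytic for $\theta+d_x\in(0,1)$. When $\theta+d_x$ lies outside a suitable compact subinterval of $(0,1)$, we have $g_x\ge1-c_x$, so immediate classification is optimal. Hence there is a finite set $\mathcal K$ such that, on each component of $\mathbb R\setminus\mathcal K$, every type has a rule that is optimal throughout.

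Let $\hat\theta_n$ be the control's sample mean, $\epsilon_n=\sqrt{\Lambda/n}$ and $M=\lceil k^{2/3}\rceil$. Sample the control until $\operatorname{dist}(\hat\theta_n,\mathcal K)>\epsilon_n$ or $n=M$. Then use the rules that are optimal for $\hat\theta_n$.

By Hoeffding's inequality, $|\hat\theta_n-\theta_0|\le\epsilon_n$ for all $n\le M$, except with probability at most $2M/k^2$. Put $\Delta=\operatorname{dist}(\theta_0,\mathcal K)$. When these bounds hold, the policy takes at most $\min\{M,1+4\Lambda/\Delta^2\}$ control samples. Its rules are optimal for $\theta_0$ unless $\Delta\le2\epsilon_M$, in which case they lose at most $Ck\epsilon_M$ in total. Since $\theta_0$ has a bounded density,
$$J_0\le C\big(\sqrt{M\Lambda}+k\epsilon_M^2+1\big)\le Ck^{1/3}\Lambda.$$

**The bound on $G$.** In (EC.2), take $\psi_x$ to be the value function for maximizing $\mathbb E e^{-\lambda\ell_x(z)}$ over stopping rules for $x$ alone, with horizon $N$.

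Let $p>0$ be the least prior probability of any string of $N$ outcomes, over all types. Under a deterministic rule, $\ell_x(z)$ is a nonnegative function of this string. Its mean is at least $R_x(z)$ by (EC.1). After we scale it down to have mean exactly $R_x(z)$, it is at most $R_x(z)/p$. Therefore
$$\psi_x(S_{x0})\le\exp\big(-\lambda R_x(z)+\lambda^2R_x(z)^2/(2p)\big).$$

Replication gives $\sum_xR_x(z)^2\le R(z)^2/(\rho k)$. Chernoff's bound then yields
$$\mathbb P\{\ell(z_n)<(1-\epsilon)R(z_n)\}\le e^{-\epsilon^2p\rho k/2}=k^{-4}\quad\text{for }\epsilon=\sqrt{8\Lambda/(p\rho k)}.$$
With probability $1-O(k^{-2})$, we thus have $\ell(z_n)+c_0n\ge(1-\epsilon)(R(z_n)+c_0n)$ for all $n\le k^2$. For $n>k^2$ this inequality always holds, because $R\le k/2\le\epsilon c_0n$. By (1), $G\le\epsilon J_0+O(1/k)$. ∎

## EC.6. Proof of Theorem 3

### EC.6.1. Preparatory Material

Write $z_n=(\mu_n,v_n)$ for the control's posterior mean and variance. Here $v_n=1/(v_0^{-1}+n\beta)$, where $\beta$ is the control's sampling precision. The letter $\xi$ denotes an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$.

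Fix an alternative and suppress its index. After $t$ samples, $\theta_x-d_x$ has posterior $\mathcal N(m_t,w_t)$, and $m_{t+1}=m_t+\eta_t\xi$ with $\eta_t^2=w_t-w_{t+1}$. For $z=(\mu,v)$ with $v\in[0,v_0]$, put $y=m_t-\mu$. Then
$$g_t(y,v)=\Phi\big(|y|/\sqrt{w_t+v}\big),\qquad Q_t(y,v)=-c_x+\mathbb E\,U_{t+1}(y+\eta_t\xi,v),$$
with $U_t=\max\{g_t,Q_t\}$ for $t<N$ and $U_N=g_N$. Let $L_t=Q_t-g_t$. All constants in this subsection are uniform under the assumptions of part (a).

**Lemma EC.1.** *There are bounded Lipschitz functions $b_t(v)\ge0$, with $b_N=0$, such that the following hold.*

*(i) For $t<N$, $L_t(y,v)>0$ exactly when $|y|<b_t(v)$, and $|L_t(y,v)|\ge\kappa\min\{1,\,\big||y|-b_t(v)\big|\}$.*

*(ii) $U_t$ is Lipschitz. For $t<N$, $\nabla Q_t$ and $\partial_y^2Q_t$ are bounded and Lipschitz in $(y,v)$.*

*(iii) For $b=\pm b_t(v)$ and $0\le\epsilon\le\kappa$, $\ U_t(b+\epsilon,v)+U_t(b-\epsilon,v)-2U_t(b,v)\ge\kappa\epsilon$.*

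*Proof.* Each $g_t$ is Lipschitz, so $Q_t$ and $U_t$ are Lipschitz by backward induction. With $L_N^+=0$, we have for $y\ge0$
$$L_t(y,v)=-c_x+\mathbb E\Big[1-2\Phi\Big(\frac{y+\eta_t\xi}{\sqrt{w_{t+1}+v}}\Big)\Big]^++\mathbb E\,L_{t+1}^+(y+\eta_t\xi,v).$$
The first expectation has $y$-derivative at most $-\kappa$ on bounded sets. Normal convolution preserves the class of even functions that are nonincreasing in $|y|$. By induction, $L_t$ is even and decreasing in $|y|$, with slope at most $-\kappa$ on bounded sets.

For large $|y|$ we have $L_t\le-c_x+1-g_t\le-c_x/2$. Let $b_t(v)$ be the positive root of $L_t(\cdot,v)$, or $0$ if there is none. The slope bound proves (i) and shows that $b_t$ is Lipschitz.

The function $\partial_y^2Q_t$ is the convolution of $U_{t+1}$ with the second derivative of a normal density, so it is bounded and Lipschitz. For $\nabla Q_t$ we use backward induction. The function $U_{t+1}$ equals $Q_{t+1}$ on $|y|<b_{t+1}(v)$, and equals $\Phi(\pm y/\sqrt{w_{t+1}+v})$ on $\pm y>b_{t+1}(v)$. Each piece has a bounded Lipschitz gradient. So the gradients of $U_{t+1}$ at two points a distance $\epsilon$ apart differ by at most $C\epsilon$, unless the first point has $\big||y|-b_{t+1}(v)\big|\le C\epsilon$. After $\eta_t\xi$ is added to $y$, this exception has probability $O(\epsilon)$. This proves (ii).

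If $b\ne0$, bound $U_t$ below by $Q_t$ on the inner side of $b$ and by $g_t$ on the outer side. These functions agree at $b$ and their slopes there differ by at least $\kappa$, so Taylor's theorem gives (iii). If $b=0$, then $U_t(\cdot,v)=g_t(\cdot,v)$ and (iii) is immediate. ∎

For $v'<v$ and $\delta=\sqrt{v-v'}$, the value of reducing the control's variance from $v$ to $v'$ is
$$X_t(y;v,v')=\mathbb E\,U_t(y+\delta\xi,v')-U_t(y,v).$$
In particular, $R_x(S_{xt},z)=X_t(m_t-\mu;v,0)$.

**Lemma EC.2.**

*(i) With $u=(|y|-b_t(v'))/\delta$, we have $\kappa\delta\varphi(u)/(1+u^2)\le X_t(y;v,v')\le C\delta$.*

*(ii) For $t<N$ and $p\in\{1,2,4\}$, $\ \mathbb E\,X_{t+1}(y+\eta_t\xi;v,v')^p\le C\delta^{p+1}$. For $y$ in a bounded set, this moment is also at least $\kappa\delta^{p+1}$.*

*(iii) $\mathbb E\,X_1(y+\eta_0\xi;v,v')=\delta^2[A(y)+O(v+\delta)]$, where $A$ is bounded, Lipschitz, and at least $\kappa$ on bounded sets.*

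*Proof.* The upper bound in (i) holds because $U_t$ is Lipschitz.

For the lower bound, fix a rule that is optimal at $(y,v)$. Let $F(y')$ be its reward when the control's posterior is $(m_t-y',v')$. Up to a constant, $F$ is an average of normal distribution functions with variance at least $w_N$, so $|F'|,|F''|\le C$. The function $r=U_t(\cdot,v')-F$ is nonnegative, and $X_t=\mathbb E\,r(y+\delta\xi)$.

Let $b$ be the point of $\pm b_t(v')$ nearer to $y$. By Lemma EC.1(iii), $r(b+\epsilon)+r(b-\epsilon)\ge\kappa\epsilon$ for small $\epsilon$. For $\epsilon\le\kappa\delta/(1+|u|)$, the density of $y+\delta\xi$ at $b\pm\epsilon$ is at least $\kappa\varphi(u)/\delta$. Integrating over these $\epsilon$ proves (i).

Next,
$$\mathbb E\,X_{t+1}(y+\eta_t\xi;v,v')=\mathbb E\,Q_t(y+\delta\xi,v-\delta^2)-Q_t(y,v).$$
By Lemma EC.1(ii), this equals $\delta^2[(\tfrac12\partial_y^2Q_t-\partial_vQ_t)(y,0)+O(v+\delta)]$. This gives the expansion in (iii). Together with $X_{t+1}\le C\delta$, it also gives the upper bounds in (ii).

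For bounded $y$, the point $y+\eta_t\xi$ is within $\delta$ of $b_{t+1}(v')$ with probability at least $\kappa\delta$. On that event $X_{t+1}\ge\kappa\delta$, which gives the lower bounds in (ii). Letting $v=\delta^2\to0$ shows that $A\ge\kappa$. ∎

Call $m_0\pm b_0(0)$ the *kinks* of alternative $x$, and let $\mathcal A_x$ be the open interval between them. At each $z=(\mu,v)$, at least one of the following holds:
$$R_x(z)\ge\kappa v\qquad\text{or}\qquad R_x(z)\ge\int L_0^+(m_0-\theta,0)\,z(d\theta).\tag{EC.3}$$
Indeed, if $U_0=Q_0$ at $(m_0-\mu,v)$, then $m_0-\mu$ is bounded, and the first inequality follows from (EC.1) and Lemma EC.2(ii). Otherwise $U_0=g_0$ there, and the second follows from the convexity of $h$.

**Lemma EC.3.** *For every $n$ and every $z=(\mu,v_n)$, $\ J(z)\le R(z)/4+C(n+1)\Lambda^4$.*

*Proof.* Put $v=v_n$ and take $\lceil\Lambda^4/v\rceil$ more control samples. Their mean is $\theta_0+e$, where $e$ is normal, is independent of $\theta_0$, and has variance at most $Cv/\Lambda^4$. Outside a negligible event, $|e|\le\sqrt v/\Lambda$ and $|\theta_0-\mu|\le\Lambda\sqrt v/2$.

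For each $x$, use the rule that is optimal for a known control mean $\theta_0+e$. As a function of the true mean, its regret is bounded, nonnegative and Lipschitz. It vanishes at $\theta_0+e$ and has a Lipschitz derivative away from the kinks. If a kink lies within $|e|$ of $\theta_0$, the regret is therefore at most $C|e|$. Otherwise it is at most $Ce^2\mathbf 1\{\theta_0\in\mathcal A_x\}$.

Let $u\sqrt v$ be the distance from $\mu$ to the nearer kink. If $u>\Lambda$, then outside the negligible event no kink is within $|e|$ of $\theta_0$ or between $\theta_0$ and $\mu$. If $u\le\Lambda$, the density of $\theta_0$ within $\sqrt v/\Lambda$ of either kink is at most $C\varphi(u)/\sqrt v$, and $\mathbb P\{\theta_0\in\mathcal A_x\}\le\mathbf 1\{\mu\in\mathcal A_x\}+C\varphi(u)$. Up to a negligible term, the expected regret is thus at most
$$C\Lambda^{-4}\big[v\,\mathbf 1\{\mu\in\mathcal A_x\}+\sqrt v\,\varphi(u)\,\mathbf 1\{u\le\Lambda\}\big].$$

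By Lemma EC.2(i), the second term in brackets is at most $C\Lambda^2R_x(z)$. The first is at most $CR_x(z)$. For $u\le1$ this follows from Lemma EC.2(i), and for $u>1$ from (EC.3) and Lemma EC.1(i). Summing over $x$ and adding the sampling cost proves the lemma. ∎

Finally, put $\zeta_j=c_0+\mathcal PJ(z_j)-J(z_j)\ge0$. The process $J(z_n)+c_0n-\sum_{j<n}\zeta_j$ is a martingale, so (1) gives
$$V^{\rm CF}-V^\pi\ge\mathbb EY,\qquad Y:=\ell(z_\tau)-J(z_\tau)+\sum_{j<\tau}\zeta_j\ \ge-k/2.\tag{EC.4}$$

### EC.6.2. Main Proof of Part (a)

We have
$$\mathbb ER_x(z_n)=\mathbb E\,U_0(m_0-\theta_0,0)-\mathbb E\,U_0(m_0-\mu_n,v_n)\le Cv_n.$$
The inequality holds because $U_0$ is bounded and Lipschitz, and the laws of $\theta_0$ and $\mu_n$ are within $Cv_n$ in TV. Taking $n=\lceil\sqrt k\rceil$ gives $J_0\le C\sqrt k$. By (1), we need only consider policies with $\mathbb E\tau\le C\sqrt k$.

Apply (2) with $\bar r=C\sqrt{v_n}$ and $\lambda=(4\Lambda/(\bar rR(z_n)))^{1/2}$. By Markov's inequality, except with probability $k^{-4}$,
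$$\ell(z_n)\ge R(z_n)-4\sqrt{\bar r\Lambda R(z_n)}.$$
Suppose that this inequality holds. If $R(z_n)$ exceeds a large constant times $(n+1)\Lambda^4$, then $J(z_n)\le R(z_n)/2$ by Lemma EC.3, and so $\ell(z_n)\ge J(z_n)$. Otherwise, $J\le R$ gives
$$\ell(z_n)-J(z_n)\ge-C\Lambda^{5/2}(n+1)^{1/4}.$$
Take a union bound over $n\le k^2$, and note that $\mathbb P\{\tau>k^2\}\le Ck^{-3/2}$. By (EC.4) and Jensen's inequality,
$$V^\pi-V^{\rm CF}\le C\Lambda^{5/2}(1+\mathbb E\tau)^{1/4}+o(1)\le Ck^{1/8}\Lambda^{5/2}.\qquad∎$$

### EC.6.3. Main Proof of Part (b)

Let $\mathcal K$ be the finite set of all kinks and let $\mathcal A=\bigcup_x\mathcal A_x$. By assumption $\mathcal A$ is nonempty. Put
$$n_0=\lfloor\sqrt k/\Lambda^4\rfloor,\qquad \omega=\Lambda^4k^{-1/4},$$
so that $\omega$ has order $\Lambda^2\sqrt{v_{n_0}}$. Write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathcal G_{n_0}]$. Steps 1–5 prove the upper bound on $G$, and Step 6 proves the lower bounds.

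**Step 1: Stopping the control early gains nothing.** By Lemma EC.3, there is a constant $C_1\ge4$ such that, for $n<n_0$, $R(z_n)\ge C_1\sqrt k$ implies $J(z_n)\le R(z_n)/2$. Call such a state $z_n$ *costly*. We claim that, outside a negligible event,
$$\ell(z_n)-J(z_n)\ge\sqrt k\,\mathbf 1\{z_n\text{ is costly}\}\qquad\text{for all }n<n_0.\tag{EC.5}$$

At a costly state, apply (2) with $\lambda=\bar r=1/2$. It shows that $\ell(z_n)<3R(z_n)/4$ has conditional probability at most $e^{-R(z_n)/40}$, which suffices.

At any other state, replication gives $R_x(z_n)\le Ck^{-1/2}=o(v_n)$ for every $x$. The second inequality in (EC.3) must then hold, so
$$\int L_0^+(m_0-\theta,0)\,z_n(d\theta)\le R_x(z_n)\le Ck^{-1/2}.\tag{EC.6}$$
Now $a_x(S_{x0},z_n)$ is the corresponding integral of $L_0^-$, and the integral of $|L_0|$ is at least $\kappa\sqrt{v_n}$ by Lemma EC.1(i). Hence $a_x(S_{x0},z_n)\ge R_x(z_n)$. It follows that $\ell_x(z_n)\ge R_x(z_n)$ whether or not $x$ is sampled. This proves (EC.5).

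Define three events in $\mathcal G_{n_0}$.

- $\Omega_{\rm out}$: $\operatorname{dist}(\mu_{n_0},\mathcal K)\ge\omega$ and $\mu_{n_0}\notin\mathcal A$.
- $\Omega_{\rm in}$: $\operatorname{dist}(\mu_{n_0},\mathcal K)\ge\omega$, $\mu_{n_0}\in\mathcal A$, and $z_n$ is costly for every $n<n_0$.
- $\Omega_{\rm edge}$: the complement of their union.

We claim that $\mathbb P(\Omega_{\rm edge})\le C\omega$. Since $\mu_{n_0}$ has a bounded density, it is within $\omega$ of $\mathcal K$ with probability at most $C\omega$. On the rest of $\Omega_{\rm edge}$, some $z_n$ with $n<n_0$ is not costly. Also $|\theta_0-\mu_{n_0}|\le\omega/2$ outside a negligible event, and then $L_0^+(m_0-\theta_0,0)\ge\kappa\omega$ for some type. Condition at the first state that is not costly, and apply (EC.6) with Markov's inequality. The resulting probability is at most $Ck^{-1/2}/\omega\le C\omega$.

In particular, $\mathbb P(\Omega_{\rm in})\to\mathbb P\{\theta_0\in\mathcal A\}>0$.

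**Step 2: Fluctuations.** By (EC.1), $\ell(z)\ge R(z)+Z(z)$, where
$$Z(z)=\sum_x\sum_{t<\tau_x}\big\{R_x(S_{x,t+1},z)-\mathbb E[R_x(S_{x,t+1},z)\mid S_{xt}]\big\},\qquad |Z|\le kN.$$
Consider any sum of this form in which $R_x(S_{xt},z)$ is replaced by $f_{xt}(m_{xt})$, for bounded $\mathcal G_\infty$-measurable functions $f_{xt}$. Given $\mathcal G_\infty$, its terms are martingale differences when listed in the order of sampling. So it has conditional mean zero, and conditional second moment at most
$$\sum_x\sum_{t=1}^N\mathbb E[f_{xt}(m_{xt})^2\mid\mathcal G_\infty].$$
By Lemma EC.2(ii), it follows that
$$\mathbb E[Z(z_n)^2\mid\mathcal G_\infty]\le Ckv_n^{3/2}.\tag{EC.7}$$

Let $\mathcal P$ act on the argument of the random function $Z$, and define
$$T_n=\sum_{j=n_0}^{n-1}[\mathcal PZ(z_j)-Z(z_j)].$$
For $n<n'$, the increment $T_{n'}-T_n$ is a sum of the form just considered, with
$$-f_{xt}(m)=\sum_{j=n}^{n'-1}X_t(m-\mu_j;v_j,v_{j+1}).$$
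The summands are nonnegative and adapted to $(\mathcal G_j)$. Given $\mathcal G_i$, those with $j\ge i$ have expected sum $X_t(m-\mu_i;v_i,v_{n'})\le C\delta$, where $\delta^2=v_n-v_{n'}$. Expanding the square gives
$$\mathbb E[f_{xt}(m)^2\mid\mathcal G_n]\le C\delta\,X_t(m-\mu_n;v_n,v_{n'}).$$
Averaging over $m=m_{xt}$ with Lemma EC.2(ii) gives $\mathbb E[(T_{n'}-T_n)^2\mid\mathcal G_n]\le Ck\delta^3$.

We use the following case of Theorem 1 of Móricz (1976). Suppose that $\mathbb E(T_j-T_i)^2\le(u_j-u_i)^{3/2}$ for $n\le i\le j\le n'$, where the numbers $u_j$ are nondecreasing. Then $\mathbb E\max_j(T_j-T_n)^2\le C(u_{n'}-u_n)^{3/2}$, with an absolute constant $C$. Applied conditionally, this yields
$$\mathbb E\Big[\sup_{n\le j\le n'}(T_j-T_n)^2\,\Big|\,\mathcal G_n\Big]\le Ck(v_n-v_{n'})^{3/2},\qquad n_0\le n<n'\le\infty.\tag{EC.8}$$

For a policy with $\tau\ge n_0$, we also have
$$\mathbb E_*Z(z_\tau)=\mathbb E_*T_\tau.\tag{EC.9}$$
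To see this, write
$$Z(z_\tau)-T_\tau=Z(z_{n_0})+\sum_{j\ge n_0}\mathbf 1\{\tau>j\}[Z(z_{j+1})-\mathcal PZ(z_j)].$$
The first term has mean zero given $\mathcal G_\infty$. In the $j$th summand, split $Z$ into the terms generated before and after control sample $j+1$ is drawn. The earlier terms and the indicator are known before that draw, so they contribute mean zero by the definition of $\mathcal P$. The later terms have mean zero at every argument, given $\mathcal G_\infty$ and the history at that draw. We may sum over $j$ because $Z$ is bounded and $\mathbb E\tau<\infty$.

**Step 3: Curvature of the control's problem.** In this step and the next, condition on $\mathcal G_{n_0}$ and assume that $\Omega_{\rm in}$ occurs. Put
$$\gamma_n=c_0+\mathcal PR(z_n)-R(z_n)=c_0-\sum_xX_{x,0}(m_{x0}-\mu_n;v_n,v_{n+1}),\qquad\Gamma_n=\sum_{j=n_0}^{n-1}\gamma_j.$$
For every randomized stopping time $\tau\ge n_0$ with finite mean,
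$$\mathbb E_*[R(z_\tau)+c_0(\tau-n_0)]=R(z_{n_0})+\mathbb E_*\Gamma_\tau.\tag{EC.10}$$

Call $x$ *active* if $\mu_{n_0}\in\mathcal A_x$. At least $\rho k$ alternatives are active. Define
$$\nu(\mu)=\Big(\frac1{c_0\beta}\sum_{x\text{ active}}A_x(m_{x0}-\mu)\Big)^{1/2}.$$
For $|\mu-\mu_{n_0}|\le1$, this function has order $\sqrt k$ and is $C\sqrt k$-Lipschitz. Let $n_1=\lfloor\nu(\mu_{n_0})-k^{1/3}\rfloor$. Let $\sigma$ be the integer in $[n_1+k^{1/3}/2,\ n_1+2k^{1/3}]$ nearest to $\nu(\mu_{n_1})$. Thus $\sigma$ is a stopping time of order $\sqrt k$, and its value is known at time $n_1$.

Let $\mathcal E$ be the event that $|\mu_n-\mu_j|\le\Lambda\sqrt{|v_n-v_j|}$ for all $n\ge n_0$ and $j\in\{n_0,n_1\}$. Its complement is negligible, by a union bound for $n\le k$ and Lévy's maximal inequality for $n>k$. Since $c_0-Ck/n\le\gamma_n\le c_0$, we always have $-Ck^2\le\Gamma_n\le c_0n$. The complement of $\mathcal E$ therefore affects the estimates below only negligibly.

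On $\mathcal E$, each $\mu_n$ is within $\omega/2$ of $\mu_{n_0}$. Also $|b_0(v_n)-b_0(0)|=o(\omega)$. So for control means within $\omega/4$ of $\mu_n$, at variances $v_n$ and $v_{n+1}$, we have $U_0=Q_0$ for active alternatives. For the others, $U_0$ is there the reward of one fixed classification, to which information adds nothing.

The next control mean leaves this neighborhood with probability $O(n^{-3})$, because its standard deviation is $O(1/n)$ and $\omega\ge n^{-1/2}$. Since $v_n-v_{n+1}=(1+O(1/n))/(\beta n^2)$, Lemma EC.2(iii) gives
$$\gamma_n=c_0(1-\nu_n^2/n^2),\qquad \nu_n=\nu(\mu_n)(1+O(1/n))=\nu(\mu_n)+O(\Lambda^4).$$

On $\mathcal E$ we have $|\nu(\mu_{n_1})-\nu(\mu_{n_0})|=o(k^{1/3})$, so $|\sigma-\nu(\mu_{n_1})|\le1$. Moreover $|v_n-v_{n_1}|\le C\Lambda^4|n-n_1|/k$. With $M_*=\Lambda^4k^{1/6}$, it follows that
$$|\nu_n-\sigma|\le C\Lambda^3\big(|n-\sigma|+2k^{1/3}\big)^{1/2}+C\Lambda^4\le\tfrac12\max\{|n-\sigma|,M_*\}.$$
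For $|n-\sigma|\ge M_*$, the drift $\gamma_n$ thus has the sign of $n-\sigma$, and $|\gamma_n|\ge\kappa\min\{1,|n-\sigma|/\sqrt k\}$. For $|n-\sigma|\le k^{1/3}$, we have $|\gamma_n|\le C\max\{|n-\sigma|,M_*\}/\sqrt k$. Summing these bounds, we obtain on $\mathcal E$
$$\Gamma_n-\Gamma_\sigma\ge\kappa\min\{(n-\sigma)^2,k\}/\sqrt k-C\Lambda^8k^{-1/6}\qquad(n\ge n_0),\tag{EC.11}$$
$$\Gamma_{\sigma+M}-\Gamma_\sigma\le CM^2/\sqrt k\qquad(M_*\le M\le k^{1/3}).\tag{EC.12}$$

**Step 4: Curvature against fluctuations.** Let $M_i=2^ik^{1/5}$ for those $i\ge0$ with $M_i\le n_1/10$. Let $D_i$ be the maximum of $|T_n-T_\sigma|$ over $|n-\sigma|\le M_i$.

If $M_i\le k^{1/3}/2$, this window starts no earlier than $n_1$ and is known at time $n_1$. Otherwise it lies inside $[n_1-5M_i,n_1+5M_i]$, which is known at time $n_0$. In both cases (EC.8) applies, and gives
$$\mathbb E_*D_i^2\le Ck(M_i/k)^{3/2}.$$
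Thus $\mathbb E_*D_0\le Ck^{-1/10}$. For $i\ge1$, the inequality $(D-a)^+\le D^2/(4a)$ gives
$$\mathbb E_*\big(D_i-\kappa M_{i-1}^2/\sqrt k\big)^+\le CM_i^{-1/2}=C2^{-i/2}k^{-1/10}.$$

Outside the largest window, the first term on the right of (EC.11) is at least $\kappa\sqrt k$. By (EC.8) on $[n_0,\infty)$,
$$\mathbb E_*\Big(\sup_{n\ge n_0}|T_n-T_\sigma|-\kappa\sqrt k\Big)^+\le C\sqrt k\,v_{n_0}^{3/2}\le C\Lambda^6k^{-1/4}.$$
Adding these estimates and using (EC.11) yields
$$\mathbb E_*\inf_{n\ge n_0}\{\Gamma_n-\Gamma_\sigma+T_n-T_\sigma\}\ge-Ck^{-1/10}.\tag{EC.13}$$

**Step 5: The upper bound.** Let $\sigma^*$ be the first $n\ge n_0$ with $J(z_n)=R(z_n)$, and let $W=Z(z_{\sigma^*})$. By (EC.7), $\mathbb E_*W^2\le C\Lambda^6k^{1/4}$.

Extend the given policy as follows. If it ends with $\tau<n_0$, continue sampling the control until $\sigma^*$. The extended policy takes $\tau'\ge n_0$ control samples and has the same function $Z$. Define
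$$Y'=(R+Z-J)(z_{\tau'})+\sum_{n_0\le j<\tau'}\zeta_j.$$
On $\{\tau\ge n_0\}$ we have $Y\ge Y'$. On $\{\tau<n_0\}$ we have $Y'=W$, and (EC.5) bounds $Y$ from below. Optional sampling and (EC.9) give
$$\mathbb E_*Y'=\mathbb E_*[R(z_{\tau'})+c_0(\tau'-n_0)]-J(z_{n_0})+\mathbb E_*T_{\tau'}.\tag{EC.14}$$
We now bound the contribution of each event to $\mathbb EY$, omitting negligible terms.

*On $\Omega_{\rm in}$,* (EC.5) gives $Y\ge Y'-(W-\sqrt k)^+$. The last term has conditional mean at most $C\Lambda^6k^{-1/4}$. We have $J(z_{n_0})\le R(z_{n_0})+\mathbb E_*\Gamma_\sigma$, and $\mathbb E_*T_\sigma=0$ because $\sigma$ depends only on the control. So (EC.10), (EC.13) and (EC.14) give $\mathbb E_*Y'\ge-Ck^{-1/10}$.

*On $\Omega_{\rm edge}$,* (EC.5) gives $Y\ge Y'-|W|$. By (EC.14) and (EC.8), $\mathbb E_*Y'\ge\mathbb E_*T_{\tau'}\ge-C\Lambda^3k^{1/8}$. Since $\mathbb P(\Omega_{\rm edge})\le C\omega$, this event contributes at least $-C\Lambda^7k^{-1/8}$.

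*On $\Omega_{\rm out}$,* each alternative has one immediate classification that is optimal for every $\theta$ within $\omega$ of $\mu_{n_0}$. Hence $R(z_{n_0})$ is negligible. By (EC.5), $Y\ge-R(z_{\tau\vee n_0})$. Since $R(z_n)$ is a nonnegative supermartingale, the expectation of this lower bound on $\Omega_{\rm out}$ is negligible.

By (EC.4), $G\le Ck^{-1/10}$.

**Step 6: The lower bounds.** On $\Omega_{\rm in}$, every state before $n_0$ is costly. The policy of Proposition 1 therefore reaches time $n_0$ and stops the control at $\sigma^*$. By (EC.10) and (EC.11), stopping at $\sigma$ instead loses at most $C\Lambda^8k^{-1/6}$. In particular,
$$J(z_{n_0})\ge c_0\mathbb E_*(\sigma-n_0)-o(1)\ge\kappa\sqrt k$$
on this event, so $J_0\ge\kappa\sqrt k$.

Let $M=\lceil\epsilon k^{1/5}\rceil$ for a small fixed $\epsilon>0$. Modify the policy on $\Omega_{\rm in}$ only, as follows.

1. Sample the control until $\sigma$.
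2. Sample each active alternative once.
3. Take either $0$ or $M$ more control samples, whichever has the larger conditional value.
4. Finish with step 2 of Proposition 1.

Given the data, taking the $M$ samples adds the value
$$\Xi=\sum_{x\text{ active}}X_{x,1}(m_{x1}-\mu_\sigma;v_\sigma,v_{\sigma+M})+\sum_{x\text{ inactive}}X_{x,0}(m_{x0}-\mu_\sigma;v_\sigma,v_{\sigma+M})-c_0M.$$

On $\mathcal E$, active alternatives have $U_0=Q_0$ at both $z_\sigma$ and $z_{\sigma+M}$. So always choosing $0$, or always choosing $M$, has the same value as the control-first policy that stops at $\sigma$, or at $\sigma+M$, up to a negligible error. It follows from (EC.12) that $\mathbb E_*\Xi\ge-CM^2/\sqrt k$. It also follows that, on $\Omega_{\rm in}$, the modified policy gains at least $\mathbb E_*\Xi^+-C\Lambda^8k^{-1/6}$.

Let $\delta^2=v_\sigma-v_{\sigma+M}$, which has order $M/k$. Condition on $\mathcal G_\sigma$ with $|\mu_\sigma-\mu_{n_0}|\le1$, which fails with negligible probability. Then $\tilde\Xi=\Xi-\mathbb E[\Xi\mid\mathcal G_\sigma]$ is a sum of between $\rho k$ and $k$ independent centered terms. By Lemma EC.2(ii), each has variance of order $\delta^3$ and fourth moment at most $C\delta^5$.

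Since $k\delta\to\infty$, the conditional moments satisfy $\mathbb E\tilde\Xi^2\ge\kappa k\delta^3$ and $\mathbb E\tilde\Xi^4\le C(k\delta^3)^2$. Hölder's inequality gives, conditionally,
$$2\,\mathbb E|\Xi|\ge\mathbb E|\tilde\Xi|\ge\frac{(\mathbb E\tilde\Xi^2)^{3/2}}{(\mathbb E\tilde\Xi^4)^{1/2}}\ge\kappa\sqrt{k\delta^3}\ge\kappa k^{-1/4}M^{3/4}.$$
Therefore
$$\mathbb E_*\Xi^+=\tfrac12\big(\mathbb E_*|\Xi|+\mathbb E_*\Xi\big)\ge(\kappa\epsilon^{3/4}-C\epsilon^2)\,k^{-1/10},$$
where $\kappa$ and $C$ do not depend on $\epsilon$. Choose $\epsilon$ so that the coefficient is positive. Since $\mathbb P(\Omega_{\rm in})$ is bounded away from zero, $G\ge\kappa k^{-1/10}$. ∎
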